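# Closing the Markowitz Gap with a List of Estimation-Error Matrices: Sharp Limits in a Large Gaussian Market

Claude

*Autonomous unpublished manuscript*

Robust portfolio optimization with a diagonal estimation-error matrix can close almost the entire gap between the Markowitz portfolio and the optimum, provided that the matrix is built from the true expected returns. We determine how much of the gap can be closed when these returns only serve to pick one matrix from a fixed list, independently of the sampling error. We consider $n$ exchangeable Gaussian assets and average over a Gaussian prior on their expected returns. The risk threshold forces a long-only portfolio to hold at least $k$ assets, where $k$ and $n/k$ tend to infinity. Let $\rho$ be the fixed correlation between true and estimated expected returns, and let the list have $(n/k)^{p^2(1-\rho^2)k}$ entries, with $0\le p\le 1$. In the limit, no list of portfolio rules closes more than the fraction $p$ of the gap, and rank-one perturbations of the identity matrix attain $p$. The best list of diagonal matrices closes exactly $\max\{0,(1+\rho)p-\rho\}$, even if the size of the uncertainty set is calibrated from the data. Without the risk constraint, lists of diagonal matrices are asymptotically optimal.

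*Key words*: robust optimization, portfolio optimization, estimation error, value of information

## 1. Introduction

Suppose that an investor divides one unit of capital among $n$ assets with expected returns $\boldsymbol\mu$ and a known covariance matrix $\boldsymbol\Sigma$. With long positions only and a risk threshold $v$, the feasible portfolios are

$$\mathcal X=\{\mathbf x\in\mathbb R^n_+:\ \mathbf x^\top\boldsymbol\Sigma\mathbf x\le v,\ \mathbf 1^\top\mathbf x=1\}.$$

The optimal portfolio $\mathbf x^*$ maximizes $\boldsymbol\mu^\top\mathbf x$ over $\mathcal X$, but the investor only has an estimate $\hat{\boldsymbol\mu}$. The Markowitz portfolio $\mathbf x^M$ maximizes $\hat{\boldsymbol\mu}^\top\mathbf x$. Given a positive definite estimation-error matrix $\boldsymbol\Xi$ and $\kappa>0$, the robust portfolio is the unique solution of

$$\max_{\mathbf x\in\mathcal X}\ \hat{\boldsymbol\mu}^\top\mathbf x-\kappa\sqrt{\mathbf x^\top\boldsymbol\Xi\mathbf x}.\tag{1}$$

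We score a portfolio $\mathbf x$ by its *gap closed*,

$$\gamma=\frac{\mathbb E\,\boldsymbol\mu^\top\mathbf x-\mathbb E\,\boldsymbol\mu^\top\mathbf x^M}{\mathbb E\,\boldsymbol\mu^\top\mathbf x^*-\mathbb E\,\boldsymbol\mu^\top\mathbf x^M}.\tag{2}$$

Cornuéjols, Elçi, and Patil (2024) ask whether anything is lost by taking $\boldsymbol\Xi$ diagonal. They prove that some diagonal matrix makes the loss arbitrarily small, and they stress that this matrix is computed from $\mathbf x^*$. In their experiments, the best of a few diagonal candidates closes about 6% to 8% of the gap.

Their theorem uses complete knowledge of the optimal portfolio. A search among a few candidates uses only a few bits of knowledge about $\boldsymbol\mu$. This paper studies the range in between. How long must a list of matrices be to close a given fraction of the gap, and does the answer depend on whether the matrices are diagonal?

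### 1.1. Literature Review

Model (1) comes from robust optimization (Ben-Tal and Nemirovski 1999), and diagonal estimation-error matrices were studied by Stubbs and Vance (2005). Cornuéjols, Elçi, and Köppe (2022) show that one diagonal matrix can achieve an arbitrarily small loss for several estimates at once. These existence results place no limit on the knowledge of $\boldsymbol\mu$ that is used.

Several papers examine how far plug-in decisions can be improved. Lam (2021) proves an impossibility theorem for smooth problems in fixed dimension. Yang and Yuan (2026) show that, for linear objectives with Gaussian noise, the plug-in decision is minimax up to a constant factor. Gupta and Rusmevichientong (2021) construct policies that compete with the best member of a given class in high dimension.

Barron and Cover (1988) and Erkip and Cover (1998) relate the growth rate of wealth to the amount of side information. The closest earlier bound for our problem is the inequality of Russo and Zou (2020) on selection bias. In the notation of the abstract it yields $\gamma\le(1+\rho)p+o(1)$, and it does not distinguish between classes of matrices.

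We borrow two ideas from information theory. Our lists describe the location of a Gaussian maximum only up to a bin, in the manner of Wyner and Ziv (1976). Hadar et al. (2019) use this device to save a factor $1-\rho^2$ when estimating a correlation. Our Lemma 3 combines strong data processing with the Hellinger distance, as Braverman et al. (2016) do in distributed estimation. To our knowledge, the limits below and the separation between diagonal and dense matrices are new.

### 1.2. Background on the Model

Let $\boldsymbol\Sigma=\sigma^2\mathbf I$ and $v=\sigma^2/k$ with $1\le k<n$. The risk constraint becomes $\|\mathbf x\|^2\le1/k$, so every feasible portfolio holds at least $k$ assets. The expected returns $\mu_i$ are drawn independently from one normal distribution, and $\hat{\boldsymbol\mu}$ is a sample mean of independent $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ returns. The expectations in (2) are taken over both $\boldsymbol\mu$ and the sample. After a shift and a change of units,

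$$\boldsymbol\mu\sim\mathcal N(\mathbf 0,\mathbf I),\qquad \hat{\boldsymbol\mu}=\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,s^2\mathbf I).$$

The correlation $\rho=(1+s^2)^{-1/2}\in(0,1)$ between $\mu_i$ and $\hat\mu_i$ is fixed throughout.

A *signal* is a random variable $J$ such that $(\boldsymbol\mu,J)$ is independent of $\boldsymbol\varepsilon$. It could be the winner of a grid search scored under the true $\boldsymbol\mu$, or a vector of asset characteristics correlated with $\boldsymbol\mu$. A *policy* consists of a signal and a measurable rule $\mathbf x=\mathbf x(J,\hat{\boldsymbol\mu})\in\mathcal X$. We single out two kinds.

- A *diagonal policy* solves (1) with a diagonal matrix $\boldsymbol\Xi(J)$ and any $\kappa(J,\hat{\boldsymbol\mu})>0$. This allows data-driven calibration of $\kappa$, such as the heuristic of Cornuéjols et al. (2024).
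- A *rank-one policy* solves (1) with $\kappa=1$ and $\boldsymbol\Xi=\mathbf I+\mathbf u(J)\mathbf u(J)^\top$.

The matrix of a diagonal policy may not depend on $\hat{\boldsymbol\mu}$. Otherwise the construction of Cornuéjols et al. (2024) could approximate any rule, so we count such procedures as general policies.

A policy meets the *list budget* $B$ if $J$ takes at most $e^B$ values. It meets the *information budget* $B$ if the mutual information satisfies $I(\boldsymbol\mu;J)\le B$. The first condition implies the second. Logarithms are natural. In all asymptotic statements we assume

$$\frac nk\to\infty,\qquad \frac B{B^*}\to p^2\ \text{ with }p\in[0,1],\qquad\text{where }B^*:=(1-\rho^2)\,k\log\frac nk.\tag{3}$$

The theorems also hold with a common market factor, that is, for $\boldsymbol\Sigma=\sigma^2\mathbf I+\sigma_0^2\mathbf 1\mathbf 1^\top$ and $v=\sigma_0^2+\sigma^2/k$. The factor adds an independent multiple of $\mathbf 1$ to $\hat{\boldsymbol\mu}$. The upper bounds follow by conditioning on this term, and the portfolios we construct do not depend on it.

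### 1.3. Contributions

For the model above, we find the limit of the best gap closed under a list budget. Write $y_+=\max\{y,0\}$.

| Risk constraint | Policies | Limit of the best gap closed |
|---|---|---|
| $k\to\infty$ | all, or rank-one only | $p$ |
| $k\to\infty$ | diagonal | $((1+\rho)p-\rho)_+$ |
| vacuous ($k=1$) | all, or diagonal only | $(p-\rho)_+/(1-\rho)$ |

When $k\to\infty$, diagonal matrices close the *entire* gap with the same budget as arbitrary rules, to first order. In this model, that strengthens the conclusion of Cornuéjols et al. (2024). For every fraction strictly between 0 and 1, however, they need an exponentially longer list. At $p=\rho/(1+\rho)$ they close nothing, while dense matrices close the fraction $\rho/(1+\rho)$. For $k\to\infty$ we also find the limits under an information budget, where the separation persists.

Section 2 proves bounds that apply to every policy. Section 3 constructs the lists. Section 4 states and proves the theorems, and Section 5 concludes.

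## 2. Bounds on the Value of a Signal

Put $c=1-\rho^2$, $\ell=\sqrt{2\log(n/k)}$, and $x(A)=\sum_{i\in A}x_i$. The residual

$$\mathbf w:=\boldsymbol\mu-\rho^2\hat{\boldsymbol\mu}=c\boldsymbol\mu-\rho^2\boldsymbol\varepsilon\tag{4}$$

has distribution $\mathcal N(\mathbf 0,c\mathbf I)$ and is independent of $\hat{\boldsymbol\mu}$. The vector $\rho\hat{\boldsymbol\mu}$ is standard normal.

We use some standard Gaussian facts. The maximum of $m$ independent standard normal variables has mean $(1+o(1))\sqrt{2\log m}$ and variance at most 1. For a standard normal $Z$ and $t,d\ge0$,

$$\mathbb E(Z-t)_+^2\le e^{-t^2/2},\qquad \mathbb P(Z>t+d)\le e^{-d^2/2}\,\mathbb P(Z>t).\tag{5}$$

LEMMA 1. *Let $Z_1,\dots,Z_n$ be centered normal variables with standard deviation $\varsigma$. Let $\mathbf x\in\mathcal X$ and $A\subseteq\{1,\dots,n\}$ be random. Suppose that $\mathbb P(i\in A\mid Z_i)\le\pi_i$ for constants $\pi_i$ with $\sum_i\pi_i\le ke^{t^2/2}$, where $t\ge0$. Then*

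$$\mathbb E\sum_{i\in A}x_iZ_i\le\varsigma\,\big(t\,\mathbb E\,x(A)+1\big).$$

*In particular, this always holds with $t=\ell$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$\sum_{i\in A}x_i(Z_i-\varsigma t)\le k^{-1/2}\Big(\sum_{i\in A}(Z_i-\varsigma t)_+^2\Big)^{1/2}.$$

By (5), the sum on the right has expectation at most $k\varsigma^2$. Jensen's inequality gives the bound. For $t=\ell$, take $\pi_i=1$. □

Call a random set $A$ *negligible* if $\mathbb E\,x(A)\to0$. Lemma 1, applied to $\pm Z_i$ with $\varsigma$ fixed, shows that a negligible set contributes $o(\ell)$ to $\mathbb E\sum_i x_iZ_i$. It also shows that $\{i:Z_i>(1+\eta)\varsigma\ell\}$ is negligible for fixed $\eta>0$, since its expected weight is at most $1/(\eta\ell)$.

Let $T=\mathbb E\,\boldsymbol\mu^\top\mathbf x^*$. Lemma 1 gives $T\le\ell+1$. Investing equally in the best asset of each of $\lceil k\rceil$ disjoint groups of size $\lfloor n/\lceil k\rceil\rfloor$ gives $T\ge(1-o(1))\ell$. Moreover, $\mathbb E\,\boldsymbol\mu^\top\mathbf x^M=\rho^2\,\mathbb E\,\hat{\boldsymbol\mu}^\top\mathbf x^M=\rho T$. Hence

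$$\gamma=\frac{\mathbb E\,\boldsymbol\mu^\top\mathbf x-\rho T}{(1-\rho)T},\qquad T=(1+o(1))\ell.\tag{6}$$

The next lemma bounds what a signal can earn on the residual. Part (a) is a version of the inequality of Russo and Zou (2020).

LEMMA 2. *Let $F$ be an event determined by $(J,\hat{\boldsymbol\mu})$, and let $r=\sqrt{2cB/k}=(cp+o(1))\ell$.*

*(a) Under the information budget $B$, $\ \mathbb E[\mathbb 1_F\,\mathbf w^\top\mathbf x]\le r\sqrt{\mathbb P(F)}$.*

*(b) Under the list budget $B$, $\ \mathbb E(\mathbf w^\top\mathbf x-r)_+\le1$. Consequently, $\mathbb E[\mathbb 1_F\,\mathbf w^\top\mathbf x]\le r\,\mathbb P(F)+1$.*

*Proof.* Since $\mathbf w$ is independent of $\hat{\boldsymbol\mu}$,

$$I(\mathbf w;J,\hat{\boldsymbol\mu})=I(\boldsymbol\mu;J\mid\hat{\boldsymbol\mu})\le I(\boldsymbol\mu,\boldsymbol\varepsilon;J)=I(\boldsymbol\mu;J)\le B.\tag{7}$$

A distribution with mean $\mathbf m$ has relative entropy at least $\|\mathbf m\|^2/(2c)$ with respect to $\mathcal N(\mathbf 0,c\mathbf I)$. So $\mathbf m=\mathbb E[\mathbf w\mid J,\hat{\boldsymbol\mu}]$ satisfies $\mathbb E\|\mathbf m\|^2\le2cB$. Part (a) follows from $\mathbb E[\mathbb 1_F\mathbf w^\top\mathbf x]\le k^{-1/2}\,\mathbb E[\mathbb 1_F\|\mathbf m\|]$ and the Cauchy–Schwarz inequality.

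For (b), fix a value $j$ of the signal. Given $\hat{\boldsymbol\mu}$, the variable $\mathbf w^\top\mathbf x(j,\hat{\boldsymbol\mu})$ is centered normal with variance at most $c/k$. By (5), $\mathbb E(\mathbf w^\top\mathbf x(j,\hat{\boldsymbol\mu})-r)_+^2\le e^{-B}$. Summing over $j$ gives $\mathbb E(\mathbf w^\top\mathbf x-r)_+^2\le1$. □

Lemma 2 leaves open that a policy earns $r$ on the residual while holding only assets with the highest estimates. Those assets have large positive sampling errors. The next lemma, which is the key step, shows that a signal of our size cannot point to assets whose residual and sampling error are both large.

LEMMA 3. *Let $u>0$ and $\pi=\max\{\mathbb P(w_1>u),\mathbb P(\varepsilon_1>u)\}$. Every policy with information budget $B$ satisfies*

$$\mathbb E\,x(\{i:\ w_i>u,\ \varepsilon_i>u\})\le\sqrt\pi\,\Big(5+\frac{6B}{ck}\Big).$$

*Proof.* Let $U_i=(J,(\hat\mu_j)_{j\ne i},(\mu_j)_{j<i})$. The weight $x_i$ is a function of $(U_i,\hat\mu_i)$, and $\varepsilon_i$ is independent of $(U_i,\mu_i)$. Put $I_i=I(U_i;\mu_i)$. Independence across assets and the chain rule give $I_i\le I(J;\boldsymbol\mu,\boldsymbol\varepsilon)<\infty$.

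The conditional entropy power inequality and convexity give

$$e^{-2I(U_i;\hat\mu_i)}\ge\rho^2e^{-2I_i}+1-\rho^2\ge e^{-2\rho^2I_i}.$$

Thus $I(U_i;\hat\mu_i)\le\rho^2I_i$, which is the Gaussian strong data processing inequality (Erkip and Cover 1998). It follows that

$$cI_i\le I_i-I(U_i;\hat\mu_i)=I(U_i;\mu_i\mid\hat\mu_i)=I\big(J;\mu_i\mid\hat{\boldsymbol\mu},(\mu_j)_{j<i}\big).$$

The right-hand sides sum to $I(J;\boldsymbol\mu\mid\hat{\boldsymbol\mu})$. By (7), $\sum_iI_i\le B/c$.

Let $Q_i$ be the product of the distributions of $U_i$, $\mu_i$, and $\varepsilon_i$. Their true joint distribution has a density $f_i=f_i(U_i,\mu_i)$ with respect to $Q_i$. The squared Hellinger distance is at most the relative entropy, so

$$h_i:=\mathbb E_{Q_i}(\sqrt{f_i}-1)^2\le I_i.$$

Set $K=\pi^{-1/2}$ and $z_i=\min\{x_i,K/k\}$. Then $\sum_i(x_i-z_i)\le(k/K)\|\mathbf x\|^2\le1/K$.

Under $Q_i$, the residual $w_i$ is independent of $z_i$, and $\varepsilon_i$ is independent of $f_i$. Since $f_i\le2+2(\sqrt{f_i}-1)^2$,

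$$\mathbb E[z_i\mathbb 1\{w_i>u,\ \varepsilon_i>u\}]\le2\pi\,\mathbb E_{Q_i}z_i+2\pi\frac Kk h_i.$$

Since also $1\le2f_i+2(\sqrt{f_i}-1)^2$, we have $\mathbb E_{Q_i}z_i\le2\,\mathbb Ez_i+2Kh_i/k$. Substituting and summing over $i$, the expected weight in question is at most

$$\frac1K+4\pi+\frac{6\pi KB}{ck}\le\sqrt\pi\,\Big(5+\frac{6B}{ck}\Big).\qquad\square$$

For a fixed $\eta>0$, call asset $i$ *regular* if

$$\mu_i\le(1+\eta)\ell,\qquad\rho\hat\mu_i\le(1+\eta)\ell,\qquad\min\{w_i,\varepsilon_i\}\le\eta\ell.\tag{8}$$

Under (3), the irregular assets form a negligible set for every sequence of policies that meets either budget. For the first two conditions this follows from Lemma 1. For the third, apply Lemma 3 with $u=\eta\ell$. Then $B/k=O(\ell^2)$, while $\pi$ decays exponentially in $\ell^2$.

## 3. Constructing Lists of Estimation-Error Matrices

One signal serves for both kinds of policies. It flags a set of assets that contains some of the best ones. The set is small enough that the sample can tell these apart from its other members.

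LEMMA 4. *Fix $a,\lambda\in(0,1)$, and let $k\to\infty$ and $n/k\to\infty$. There is a signal with at most $(n/k)^{a^2(1-\rho^2\lambda^2)k}$ values for which*

*(a) a rank-one policy has $\mathbb E\,\boldsymbol\mu^\top\mathbf x\ge(a+(1-a)\rho-o(1))\,\ell$;*

*(b) a diagonal policy with $\kappa=1$ has $\mathbb E\,\boldsymbol\mu^\top\mathbf x\ge(a+(1-a)\rho^2\lambda-o(1))\,\ell$.*

*Proof.* Let

$$q=\lfloor a^2k\rfloor,\qquad L=\lfloor(n/k)^{1-\rho^2\lambda^2}\rfloor,\qquad b=\lfloor(n/k)^{\rho^2\lambda^2}\rfloor.$$

Since $qLb\le n$, we can fix $q$ disjoint blocks of assets, each made of $L$ bins of size $b$. The *leader* of a block is its asset with the largest $\mu_i$. The signal flags the bin of each leader, so it takes $L^q$ values.

Let $A_1$ be the set of leaders, $A_2$ the other assets in flagged bins, and $A_3$ all remaining assets. The set $A_3$ is determined by $J$. Let $\mathbf g$ be its indicator vector. We take $\kappa=1$, $\beta=(1/\rho-\lambda')\ell$, and

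$$\boldsymbol\Xi=\mathbf I+\beta^2\mathbf g\mathbf g^\top\ \text{ with }\lambda'=\tfrac{1+\lambda}2\ \text{ in (a)},\qquad\boldsymbol\Xi=\mathbf I+n\beta^2\operatorname{diag}(\mathbf g)\ \text{ with }\lambda'=0\ \text{ in (b)}.$$

In both cases the penalty in (1) is at least $\beta\,x(A_3)$. In (a) it is at most $\beta\,x(A_3)+1$. In (b) it is at most 1 when $x(A_3)=0$.

Let $\mathbf x$ solve (1), and let $V$ be the expected optimal value of (1). Put $\alpha_j=\mathbb E\,x(A_j)$ and $\bar\lambda=\max\{\lambda,\lambda'\}$. The risk constraint gives $\alpha_1\le\sqrt{q/k}\le a$.

First, we bound $V$ from above. Since $\log(Lb)=(1+o(1))\ell^2/2$, each leader has $\mathbb E(\mu_i-\ell)^2=o(\ell^2)$ and $\mathbb E\varepsilon_i^2=s^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{i\in A_1}x_i\mu_i=\alpha_1\ell+o(\ell),\qquad\mathbb E\sum_{i\in A_1}x_i\hat\mu_i=\alpha_1\ell+o(\ell).\tag{9}$$

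If asset $i$ lies in a block, symmetry among the other assets of the block gives

$$\mathbb P(i\in A_2\mid\mu_i,\varepsilon_i)\le\frac{b-1}{Lb-1}\le\frac1L.$$

These bounds sum to $qb\le k(n/k)^{\rho^2\lambda^2}$. So Lemma 1 applies to $A_2$ with $t_2=\rho\lambda\ell$ whenever $Z_i$ is a fixed linear combination of $\mu_i$ and $\varepsilon_i$. It applies to $A_3$ with $t_3=\ell$. In particular,

$$D_j:=t_j\alpha_j-\mathbb E\sum_{i\in A_j}x_i\rho\hat\mu_i\ge-1\qquad(j=2,3).$$

Adding the three contributions and subtracting the penalty, we get

$$V\le(\alpha_1+\lambda\alpha_2+\lambda'\alpha_3)\ell-(D_2+D_3)/\rho+o(\ell).\tag{10}$$

Next, we bound $V$ from below, using a widely spread portfolio $\mathbf y$. In (a), fix $\lceil\ell k\rceil$ disjoint groups of $\lfloor n/\lceil\ell k\rceil\rfloor$ assets. Let $\mathbf y$ invest equally in the asset with the largest estimate in each group. Then $\mathbb E\,\hat{\boldsymbol\mu}^\top\mathbf y=(1/\rho+o(1))\ell$.

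In (b), fix $\lceil\ell\rceil$ disjoint groups of $\lfloor b/\lceil\ell\rceil\rfloor$ assets in every bin, and define $\mathbf y$ in the same way from the groups in flagged bins. The largest estimate in a fixed group has mean $(\lambda+o(1))\ell$. Given the variables outside its bin, this maximum and the indicator that the bin is flagged are both nondecreasing functions of the independent variables inside the bin. By Harris's inequality they are nonnegatively correlated. Therefore $\mathbb E\,\hat{\boldsymbol\mu}^\top\mathbf y\ge(\lambda-o(1))\ell$.

In both cases $\|\mathbf y\|$ is deterministic and is $o(k^{-1/2})$. Spread the amount $a'=\sqrt q\,(k^{-1/2}-\|\mathbf y\|)=a-o(1)$ equally over the leaders, and invest the rest in $\mathbf y$. This portfolio is feasible by the triangle inequality. Evaluating (1) at it gives

$$V\ge(a+(1-a)\bar\lambda-o(1))\ell.$$

Comparing with (10), and using $\alpha_1+\alpha_2+\alpha_3=1$,

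$$(1-\bar\lambda)(a-\alpha_1)+(\bar\lambda-\lambda)\alpha_2+(\bar\lambda-\lambda')\alpha_3+\frac{D_2}{\rho\ell}+\frac{D_3}{\rho\ell}\le o(1).$$

Each term is at least $-o(1)$, so each tends to zero. Hence $\alpha_1\to a$ and $D_2,D_3=o(\ell)$. Also $\alpha_3\to1-a$ in (a), and $\alpha_2\to1-a$ in (b).

Finally, we pass from estimated to true returns. For $\delta\in(0,1)$, apply Lemma 1 to $Z_i=\rho\hat\mu_i-\delta w_i$, whose standard deviation is at most $1+\delta^2$. Rearranging gives

$$\mathbb E\sum_{i\in A_j}x_iw_i\ge-\delta\ell-\frac{D_j+2}\delta\qquad(j=2,3).$$

As $\delta$ is arbitrary, the left side is at least $-o(\ell)$. By (4), $\mathbb E\sum_{i\in A_j}x_i\mu_i\ge\rho t_j\alpha_j-o(\ell)$. Together with (9), this yields

$$\mathbb E\,\boldsymbol\mu^\top\mathbf x\ge(\alpha_1+\rho^2\lambda\alpha_2+\rho\alpha_3-o(1))\ell,$$

which proves both parts. □

## 4. Diagonal versus Dense Estimation-Error Matrices

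The *best gap closed* by a class of policies is the supremum of $\gamma$ over its members that meet the budget. The choice $\boldsymbol\Xi=\mathbf I$, $\kappa=1$ uses no signal and belongs to all our classes. Its estimated return is within 1 of the maximum, so $\mathbb E\,\boldsymbol\mu^\top\mathbf x\ge\rho T-1$. The best gap closed is therefore always at least $-o(1)$.

We begin with the limit for unrestricted rules, which robust optimization attains.

THEOREM 1. *In the model of Section 1.2, assume (3) and $k\to\infty$. Under either budget, the best gap closed by all policies tends to $p$, and so does the best gap closed by rank-one policies.*

*Proof.* Take any sequence of policies with information budget $B$. By (4),

$$Z_i:=\mu_i-\frac{w_i}{1+\rho}=\rho^2\hat\mu_i+\frac{\rho}{1+\rho}\,w_i=\rho\mu_i+\frac{\rho^2}{1+\rho}\,\varepsilon_i.$$

A regular asset has $w_i\le\eta\ell$ or $\varepsilon_i\le\eta\ell$. In either case, one of the last two expressions and (8) give $Z_i\le(\rho+2\eta)\ell$. The irregular assets are negligible, so $\mathbb E\sum_ix_iZ_i\le(\rho+2\eta+o(1))\ell$. Lemma 2(a) and $c/(1+\rho)=1-\rho$ now give

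$$\mathbb E\,\boldsymbol\mu^\top\mathbf x\le\big(\rho+(1-\rho)p+2\eta+o(1)\big)\ell.$$

Since $\eta$ is arbitrary, (6) implies $\limsup\gamma\le p$.

For the lower bound, we may assume $p>0$. Take $0<a<p$, and take $\lambda$ so close to 1 that

$$a^2(1-\rho^2\lambda^2)<p^2c.\tag{11}$$

The policy of Lemma 4(a) eventually meets the list budget, and it has $\gamma\ge a-o(1)$. Let $a\to p$. □

Diagonal matrices fall short because they impose one common threshold on all the estimates. The best assets have estimates near $\ell$, while the Markowitz holdings have estimates near $\ell/\rho$. A threshold low enough to admit the former admits so many other assets that the latter receive almost no weight.

THEOREM 2. *In the model of Section 1.2, assume (3) and $k\to\infty$.*

*(a) Under the list budget, the best gap closed by diagonal policies tends to $((1+\rho)p-\rho)_+$.*

*(b) Let $p_0=2\rho/(1+\rho)$. Under the information budget, it tends to $(1+\rho)^2p^2/(4\rho)$ if $p\le p_0$, and to $(1+\rho)p-\rho$ if $p\ge p_0$.*

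*Proof.* Take any sequence of diagonal policies that meets the budget, and let $\xi_i$ be the diagonal entries of $\boldsymbol\Xi(J)$. Slater's condition holds because $k<n$. The optimality conditions of (1) give multipliers $\nu\in\mathbb R$ and $\omega\ge0$ such that

$$x_i=\frac{(\hat\mu_i-\nu)_+}{d_i},\qquad d_i=\omega+\frac{\kappa\xi_i}{\sqrt{\mathbf x^\top\boldsymbol\Xi\mathbf x}}>0.\tag{12}$$

Whatever the value of $\kappa$, the $d_i$ are ordered in the same way as the $\xi_i$.

Fix $\eta>0$. Let $F$ be the event that $x_i>0$ for some asset with $\hat\mu_i\le(1+2\eta)\ell$, and let $\phi=\mathbb P(F)$. This event is determined by $(J,\hat{\boldsymbol\mu})$.

First, suppose that $F$ fails. Every regular asset with $x_i>0$ then has $\varepsilon_i>\eta\ell$. By (8), it has $w_i\le\eta\ell$ and hence $\mu_i\le(\rho+2\eta)\ell$. Therefore

$$\mathbb E[\mathbb 1_{F^c}\,\boldsymbol\mu^\top\mathbf x]\le(1-\phi)(\rho+2\eta)\ell+o(\ell).\tag{13}$$

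On $F$, we have $\nu<(1+2\eta)\ell$. We claim that

$$\mathbb E\big[\mathbb 1_F\;x(\{i:\hat\mu_i>(1+4\eta)\ell\})\big]\to0.\tag{14}$$

Let $H=\{i:\mu_i\le(1+\eta)\ell,\ \hat\mu_i>(1+3\eta)\ell\}$. List its members $i_1,i_2,\dots$ by increasing $\xi_i$, breaking ties by index. Call a member *marked* if $\hat\mu_i>(1+4\eta)\ell$. Every regular asset counted in (14) is marked, so it suffices to bound the weight of the regular marked assets.

Given $(\boldsymbol\mu,J,H)$, the order is fixed and the marks are independent. By (5), each mark has probability at most $\pi=e^{-\eta^2\ell^2/(2s^2)}$. Let $S_m$ count the marks among $i_1,\dots,i_m$, and let $W=\max_mS_m/m$, with $W=0$ if $H$ is empty. The marks are dominated by independent Bernoulli$(\pi)$ variables, whose running averages form a reverse martingale. Doob's $L^2$ inequality gives $\mathbb EW\le2\sqrt\pi\to0$.

On $F$, every $i\in H$ has $\hat\mu_i-\nu>\eta\ell$. If $i_m$ is regular and $j\le m$, then (12) and (8) give

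$$\frac{x_{i_m}}{x_{i_j}}\le\frac{\hat\mu_{i_m}-\nu}{\hat\mu_{i_j}-\nu}=1+\frac{\hat\mu_{i_m}-\hat\mu_{i_j}}{\hat\mu_{i_j}-\nu}\le C:=1+\frac{1+\eta}{\rho\eta}.$$

Thus $x_{i_m}\le Cy_m$, where $y_m=\min_{j\le m}x_{i_j}$. The sequence $y_m$ is nonincreasing and sums to at most 1. Setting $y_{|H|+1}=0$ and summing by parts,

$$\sum_{m:\ i_m\text{ marked}}y_m=\sum_mS_m(y_m-y_{m+1})\le W\sum_mm\,(y_m-y_{m+1})\le W.$$

So the regular marked assets have weight at most $CW$ on $F$. This proves (14).

By (14) and Lemma 1, $\mathbb E[\mathbb 1_F\,\hat{\boldsymbol\mu}^\top\mathbf x]\le\phi(1+4\eta)\ell+o(\ell)$. Combining this with (4) and (13),

$$\mathbb E\,\boldsymbol\mu^\top\mathbf x\le\big(\rho-\rho(1-\rho)\phi+4\eta+o(1)\big)\ell+\mathbb E[\mathbb 1_F\,\mathbf w^\top\mathbf x].$$

Now apply Lemma 2 and (6), and let $\eta\to0$. Under the list budget,

$$\limsup\gamma\le\max_{0\le\phi\le1}\ \phi\,\big((1+\rho)p-\rho\big).$$

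Under the information budget,

$$\limsup\gamma\le\max_{0\le\phi\le1}\ \big((1+\rho)p\sqrt\phi-\rho\phi\big).$$

These maxima are the values stated in (a) and (b).

For the lower bounds, we may assume $p>0$. Choose $a$ and $\lambda$ as in (11), apply Lemma 4(b), and let $\lambda\to1$ and $a\to p$. The resulting lower bound on the gap closed tends to

$$\frac{p+(1-p)\rho^2-\rho}{1-\rho}=(1+\rho)p-\rho.$$

Together with the policy that uses no signal, this proves (a), and it proves (b) for $p\ge p_0$.

For $p<p_0$, toss an independent coin with success probability $\theta=(p/p_0)^2$, and include the outcome in the signal. On success, use a near-best diagonal policy with list budget $B/\theta$. By (a), it closes the fraction $(1+\rho)p_0-\rho=\rho$ in the limit. On failure, use $\boldsymbol\Xi=\mathbf I$ and $\kappa=1$. Then $I(\boldsymbol\mu;J)\le B$, and the gap closed is at least $\theta\rho-o(1)=(1+\rho)^2p^2/(4\rho)-o(1)$. □

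The following example shows the size of the difference.

EXAMPLE 1. To close a fraction $\gamma\in(0,1]$ of the gap, the list budgets needed are asymptotically

$$\gamma^2B^*\ \text{ for dense matrices},\qquad\Big(\frac{\gamma+\rho}{1+\rho}\Big)^2B^*\ \text{ for diagonal matrices}.$$

Let $\rho=1/2$. With $B=B^*/9$, dense matrices close one third of the gap in the limit, and diagonal matrices close none of it. To close 8%, the *logarithm* of the length of a diagonal list must be about 23 times that of the shortest dense list. Under the information budget the ratio is about 11. Both ratios tend to infinity as $\gamma\to0$.

At $\gamma=1$ the two budgets coincide and equal $B^*$. This is less than what is needed by a list that dictates the portfolio regardless of the sample, as the construction of Cornuéjols et al. (2024) essentially does. For such a list, the proof of Lemma 2(b) with $\boldsymbol\mu$ in place of $\mathbf w$ gives $\mathbb E\,\boldsymbol\mu^\top\mathbf x\le\sqrt{2B/k}+1$. Closing the entire gap then requires $B\ge(1-o(1))B^*/(1-\rho^2)$.

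Our last result shows that the separation disappears without the risk constraint.

THEOREM 3. *In the model of Section 1.2, assume (3) with $k=1$, so that $\mathcal X$ is the whole simplex. Under the list budget, the best gap closed by all policies and the best gap closed by diagonal policies both tend to $(p-\rho)_+/(1-\rho)$.*

*Proof.* Given a policy, use an independent uniform variable to draw one asset with probabilities $\mathbf x$. The expected return is unchanged, so some fixed value of the uniform variable does at least as well. We may therefore assume that the policy always holds a single asset.

Lemma 2(b) then shows that $\{i:w_i>(cp+\eta)\ell\}$ is negligible. Consider a regular asset outside this set. If $w_i\le\eta\ell$, then $\mu_i\le(\rho+2\eta)\ell$. If $\varepsilon_i\le\eta\ell$, then

$$\mu_i=(w_i+\rho^2\varepsilon_i)/c\le(p+2\eta/c)\ell.$$

Since $\eta$ is arbitrary, $\mathbb E\,\boldsymbol\mu^\top\mathbf x\le(\max\{\rho,p\}+o(1))\ell$. By (6), this is the required upper bound.

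For the lower bound, we may assume $p>\rho$. Choose $a$ and $\lambda$ as in (11). Use the signal and the diagonal matrix from the proof of Lemma 4, now with a single block and

$$L=\lfloor n^{a^2(1-\rho^2\lambda^2)}\rfloor,\qquad b=\lfloor n^{a^2\rho^2\lambda^2}\rfloor.$$

The list budget is eventually met. The relations (9) hold with $\alpha_1a\ell$ in place of $\alpha_1\ell$, and Lemma 1 applies to $A_2$ with $t=a\rho\lambda\ell$. As in (10),

$$V\le(a\alpha_1+a\lambda\alpha_2+o(1))\ell.$$

Investing everything in the leader gives $V\ge(a-o(1))\ell$. Hence $\alpha_1\to1$, so $A_2\cup A_3$ is negligible and $\mathbb E\,\boldsymbol\mu^\top\mathbf x=(a+o(1))\ell$. Let $a\to p$. □

## 5. Conclusion

For a large exchangeable Gaussian market, we have determined how much of the Markowitz gap can be closed with limited knowledge of the expected returns. When the risk constraint forces many holdings, though a vanishing fraction of all assets, the answer grows as the square root of the information used. Ellipsoidal robust optimization attains this limit with a rank-one perturbation of the identity. Diagonal matrices chosen independently of the sampling error match it when the goal is to close the entire gap. They need strictly more information for every smaller positive fraction.

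The results are asymptotic in $\log(n/k)$ and averaged over a prior, so they are not numerical predictions for data sets with a dozen sectors. The exact limits remain open for general covariance matrices, for bounded $k>1$, and for $k$ proportional to $n$.
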